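\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\Vcal{\mathcal V}
\def\Ecal{\mathcal E}
\def\Kcal{\mathcal K}
\def\Scal{\mathcal S}
\def\Gcal{\mathcal G}
\def\Tcal{\mathcal T}
\def\Ical{\mathcal I}
\def\bE{\mathbb E}
\def\bI{\mathbb I}
\def\bR{\mathbb R}

\begin{document}

\title{\bf Exact conditions for universal consistency of locally tuned causal nearest neighbor rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The causal $k$-nearest neighbor rule of Zhou and Kosorok recommends a treatment by comparing weighted outcomes among similar patients. Its universal consistency was proved for a fixed metric and a prespecified $k$. In this work, both may be chosen from the observed outcomes, and chosen separately for each patient. We give three conditions on the available choices that are necessary and sufficient for every such regime to be universally consistent, weakly or strongly. A metric shared by all patients may degenerate at a polynomial rate, whereas patient-specific metrics must stay in a bounded number of bounded clusters. Only positive assignment probabilities and integrable potential outcomes are assumed. For metrics with bounded condition number, we also find the exact condition on $k$ under which almost every patient is eventually assigned an optimal treatment. Finally, we determine the minimax regret under smoothness, margin and moment assumptions, with no density condition. The rule attains it in every dimension, and local selection among such metrics costs only a constant factor.
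\end{abstract}

\section{Introduction}
Patients with the same diagnosis often respond differently to a therapy, and precision medicine seeks to use these differences. Its statistical task is to learn a treatment regime, a map from covariates to treatments, whose mean outcome is close to the best possible. Regimes have been estimated through outcome regression \citep{QM11} and through weighted classification \citep{ZZRK12}.

\citet{ZK17} introduced the causal $k$-nearest neighbor regime, which compares inverse probability weighted means of all arms in one neighborhood. Their main theorem builds on \citet{Stone77} and \citet{DGKL94}. It assumes that assignment probabilities are bounded away from zero, that outcomes are integrable and that there are no distance ties. The regime is then weakly consistent if $k\to\infty$ and $k/n\to0$, and strongly consistent if in addition $k/\log n\to\infty$ or the outcomes are bounded. The theorem concerns the Euclidean metric and a nonrandom $k$. The method they recommend for practice learns the metric and $k$ from the outcomes, and is not covered.

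Data-driven tuning has been studied mainly in classification and regression. \citet[Chapter 26]{DGL96} treated data-dependent $k$, and well-conditioned metrics computed from the covariates. \citet{HT96} proposed to estimate a different metric at every query point. \citet{Hatko15} proved universal consistency for bounded families of norms selected independently of the sample and the query, and for a query-dependent rule that splits the sample. \citet{BDFM19} proved it for a particular local choice of $k$. \citet{Pestov25} characterized the fixed metrics that give universal consistency, and noted that the question is open for algorithms with a variable metric. Closest to our setting, \citet{BPS26} bounded the error of averages over arbitrary response-dependent neighborhoods from a Vapnik--Chervonenkis class. Their bound assumes a Lipschitz regression function and sub-Gaussian noise, and it vanishes only if the neighborhoods contain many more than $\log n$ points.

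For a fixed metric, more refined properties are known. \citet{Dev82} found the threshold $k/\log\log n\to\infty$ for almost sure convergence at almost every point, with bounded responses and regular sequences $k$. \citet{Walk08} proved such convergence for integrable responses and suitably regular $k$ of polynomial growth. Classification rates under margin conditions were obtained by \citet{AT07}, \citet{CD14} and \citet{GKM16}.

In this article, we let $k$ and a quadratic metric depend arbitrarily on the full data and on the patient. First, we characterize the sets of choices for which every resulting regime is universally consistent (Theorem \ref{thm:main}). The consistency theorem of \citet{ZK17} follows from the case where there is only one choice. Second, we consider the stronger requirement that almost every patient receives a wrong recommendation only finitely often. For well-conditioned metrics we characterize it by a counting condition on $k$, with no regularity assumption (Theorem \ref{thm:patient}). Third, we show that the rule attains the minimax regret in classes that allow heavy tails and weak overlap (Theorem \ref{thm:rate}).

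The proofs combine several classical ideas. These are the covering argument of \citet{Morse47}, the cones of \citet{Stone77}, the use of maximal functions in \citet{Dev81}, the bounded difference method as applied by \citet{DGKL94}, and the local envelopes of \citet{Alex87}. The step that connects them is that the union of all low-mass ellipsoids of comparable shape around a patient has low mass on average over patients. For this reason, searching over these ellipsoids costs no logarithmic factor. One counterexample uses a nested construction in the spirit of \citet{Preiss79} and \citet{Pestov25}.

\section{Methods}
\subsection{Causal nearest neighbor rules}
The data $D_n=\{(X_i,A_i,R_i):i=1,\ldots,n\}$ are the first $n$ terms of a sequence of independent copies of $(X,A,R)$. Here $X\in\bR^p$ has law $\mu$, the treatment is $A\in\{1,\ldots,L\}$ with $L\geq2$, and large outcomes $R$ are desirable. The potential outcomes $R^*(1),\ldots,R^*(L)$ are independent of $A$ given $X$, and $R=R^*(A)$. The probabilities $\pi_\ell(x)=P(A=\ell\mid X=x)$ are known. Put
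\[
m_\ell(x)=\bE\{R^*(\ell)\mid X=x\},\qquad g_\ell(x)=\max_{\ell'}m_{\ell'}(x)-m_\ell(x),\qquad W_\ell=\frac{\bI(A=\ell)}{\pi_\ell(X)}.
\]
A regime $d$ has value $\Vcal(d)=\int m_{d(x)}(x)\mu(dx)$. Its regret relative to an optimal regime $d^*$ is
\[
\Vcal(d^*)-\Vcal(d)=\int g_{d(x)}(x)\,\mu(dx).
\]

Write $|z|$ for the Euclidean norm and $\|z\|_\Sigma=(z^T\Sigma z)^{1/2}$ for a positive definite matrix $\Sigma$. Given $x$, $k$ and $\Sigma$, let $\rho$ be the $k$th smallest of the distances $\|X_i-x\|_\Sigma$, and set
\[
\phi_{x,k,\Sigma}(z)=\bI(\|z-x\|_\Sigma<\rho)+\tau\,\bI(\|z-x\|_\Sigma=\rho),
\]
where $\tau\in(0,1]$ makes $\sum_i\phi_{x,k,\Sigma}(X_i)=k$. The causal nearest neighbor rule is
\begin{equation}\label{eq:rule}
\hat m_\ell(x)=\frac{\sum_i\phi_{x,k,\Sigma}(X_i)W_{\ell,i}R_i}{\sum_i\phi_{x,k,\Sigma}(X_i)W_{\ell,i}},\qquad d_{k,\Sigma}(x)=\operatorname*{argmax}_\ell\hat m_\ell(x).
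\end{equation}
We use $0/0=0$ and take the smallest maximizer. For the identity matrix $I_p$ this is the rule of \citet{ZK17}, with the averaging over distance ties that they adopt from \citet{Stone77}.

Tuning can take place at two levels, once for the study and once for each patient. The following definition covers both.

\begin{definition}
A menu is a pair $(\Kcal,\Scal)$, where $\Kcal$ is a nonempty subset of $\{1,\ldots,n\}$ and $\Scal$ is a nonempty set of positive definite matrices. A tuning scheme assigns to each $n$ a nonempty, nonrandom collection $\mathfrak M_n$ of menus. Given $D_n$, let $\Tcal_n$ consist of the Borel regimes
\[
x\mapsto d_{k(x),\Sigma(x)}(x)
\]
for which some menu $(\Kcal,\Scal)\in\mathfrak M_n$ satisfies $k(x)\in\Kcal$ and $\Sigma(x)\in\Scal$ for all $x$. A tuned regime is a sequence $d_n\in\Tcal_n$ that is jointly measurable in $(D_n,x)$.
\end{definition}

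Thus the data select a menu, and the data and the patient's covariates together select an item from it. Nothing is assumed about how either selection is made. Ordinary cross validation corresponds to many menus with one item each.

\subsection{Theoretical Properties}
The consistency results use two assumptions, for $\ell=1,\ldots,L$.
\begin{enumerate}
\item[(A1)] $\pi_\ell(X)>0$ almost surely;
\item[(A2)] $\bE|R^*(\ell)|<\infty$.
\end{enumerate}
They serve to make every value identifiable and finite, and they are implied by the assumptions of \citet{ZK17}. The covariates may be unbounded, ties may occur, and $\pi_\ell$ may approach zero at any speed. Under (A1) and (A2), the variables $W_\ell$ and $W_\ell R$ are integrable, with
\begin{equation}\label{eq:ipw}
\bE(W_\ell\mid X)=1,\qquad \bE(W_\ell R\mid X)=m_\ell(X).
\end{equation}

\begin{definition}
A sequence $d_n$ is weakly, or strongly, consistent if its regret tends to zero in probability, or almost surely. It is patientwise consistent if, with probability one, $\mu$-almost every $x$ satisfies $g_{d_n(x)}(x)=0$ for all but finitely many $n$. Each property is called universal if it holds for all distributions satisfying (A1) and (A2).
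\end{definition}

Define the elongation of a metric and the distortion between two metrics by
\[
e(\Sigma)=\left\{\frac{\det\Sigma}{\lambda_{\min}(\Sigma)^p}\right\}^{1/2},\qquad
\delta(\Sigma,\Sigma')=\max_{z\neq0}\frac{\|z\|_\Sigma}{\|z\|_{\Sigma'}}\cdot\max_{z\neq0}\frac{\|z\|_{\Sigma'}}{\|z\|_{\Sigma}}.
\]
Both are at least one and are unchanged by rescaling the matrices. The function $\log\delta$ satisfies the triangle inequality, and $\delta(\Sigma,I_p)^2$ is the condition number of $\Sigma$. Up to a constant, $e(\Sigma)$ is the shape-regularity ratio of \citet{BPS26} for a $\Sigma$-ball. Consider three conditions on a tuning scheme. In the first two, $k\in\Kcal$, $\Sigma\in\Scal$, and $(\Kcal,\Scal)$ ranges over $\mathfrak M_n$.
\begin{enumerate}
\item[(C1)] $\kappa_n=\min k\to\infty$;
\item[(C2)] $\eta_n=\sup k\,e(\Sigma)/n\to0$;
\item[(C3)] there are finite $N$ and $\Lambda_0$ such that, for all large $n$ and each $(\Kcal,\Scal)\in\mathfrak M_n$, the set $\Scal$ is a union of at most $N$ clusters, with $\delta(\Sigma,\Sigma')\leq\Lambda_0$ within each cluster.
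\end{enumerate}
The clusters may change with $n$ and with the menu. Our main theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
For any tuning scheme, the following are equivalent.
\begin{enumerate}
\item[(i)] Every tuned regime is universally weakly consistent.
\item[(ii)] For every distribution satisfying (A1) and (A2),
\[
\sup_{d\in\Tcal_n}\{\Vcal(d^*)-\Vcal(d)\}\to0\quad\text{almost surely}.
\]
\item[(iii)] Conditions (C1)--(C3) hold.
\end{enumerate}
If (iii) fails, inconsistency occurs already with bounded covariates and outcomes, $\pi_\ell\equiv1/L$, and a tuning that does not use the data.
\end{theorem}

For the single menu $(\{k_n\},\{I_p\})$, the conditions reduce to $k_n\to\infty$ and $k_n/n\to0$. The theorem therefore contains all parts of Theorem 2.2 of \citet{ZK17}, under weaker assumptions. It also separates global from local metric learning. Let $p=2$ and $k=\lceil\sqrt n\rceil$. The data may then select, in any manner, one matrix with condition number below a given bound of order $o(n)$. If instead each patient may select a diagonal matrix with condition number at most $\log\log n$, some selection is inconsistent.

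A small regret is a statement about the population. It leaves open whether the recommendation for a given patient ever settles on the right treatment. Let $\Kcal_n$ be the set of all values of $k$ that occur in $\mathfrak M_n$, and define
\[
\Ical=\{(\lfloor\log_2n\rfloor,\lfloor\log_2k\rfloor):n\geq1,\ k\in\Kcal_n\},\qquad c_j=\#\{s:(s,j)\in\Ical\}.
\]
So $c_j$ counts the doublings of the sample size during which some $k\in[2^j,2^{j+1})$ is available. The next theorem is proved in Appendix \ref{app:patient}.

\begin{theorem}\label{thm:patient}
Suppose that the matrices of a tuning scheme have uniformly bounded condition numbers. Every tuned regime is universally patientwise consistent if and only if
\[
\max\Kcal_n/n\to0\qquad\text{and}\qquad\sup_jc_j<\infty.
\]
\end{theorem}

The condition holds when $k$ stays within a constant factor of $n^a$, $0<a<1$, however irregularly it varies. It fails for every sequence with $\log k_n=o(\log n)$. In particular, the condition $k/\log n\to\infty$ is not needed for strong consistency, and is not enough for patientwise consistency. The counting condition is analogous to that of \citet{JOP65} for weighted strong laws.

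We turn to rates. Fix $q\in(1,2]$, $\beta\in(0,1]$, $\alpha\geq0$ and $M\geq2L$. Let $\mathcal P$ be the class of distributions such that, for all $\ell$ and $\ell'$,
\begin{enumerate}
\item[(A1$'$)] $\bE[\{1+|R^*(\ell)|^q\}/\pi_\ell(X)^{q-1}]\leq M$;
\item[(A2$'$)] $X\in[0,1]^p$ and $|m_\ell|\leq M$;
\item[(A3$'$)] $|(m_\ell-m_{\ell'})(x)-(m_\ell-m_{\ell'})(x')|\leq M|x-x'|^\beta$ on $[0,1]^p$;
\item[(A4$'$)] $\mu\{x:0<g_\ell(x)\leq t\}\leq Mt^\alpha$ for all $t>0$.
\end{enumerate}
Assumption (A1$'$) permits infinite variances and assignment probabilities near zero. Assumption (A3$'$) restricts only the treatment contrasts, so the main effect may be discontinuous. The margin assumption (A4$'$) is void for $\alpha=0$. Set
\begin{equation}\label{eq:theta}
\theta=\left\{\frac q{q-1}+\frac p{\beta(1+\alpha)}\right\}^{-1},\qquad \epsilon_n=n^{-\theta/(1+\alpha)},\qquad k_n^*=n\,\epsilon_n^{\alpha+p/\beta}.
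\end{equation}
The following theorem is proved in Appendix \ref{app:rate}.

\begin{theorem}\label{thm:rate}
(i) Suppose that every choice in a tuning scheme satisfies $\delta(\Sigma,I_p)\leq\Lambda$ and $k_n^*/\Lambda\leq k\leq\Lambda k_n^*$. Then every tuned regime satisfies
\[
\sup_{P\in\mathcal P}\bE\left[\{\Vcal(d^*)-\Vcal(d_n)\}^q\right]\leq Cn^{-q\theta},
\]
where $C$ depends only on $p,L,q,\alpha,\beta,M$ and $\Lambda$.

(ii) For $n\geq2$, any regime $d_n$ estimated from $D_n$ by any method satisfies
\[
\sup_{P\in\mathcal P}\bE\{\Vcal(d^*)-\Vcal(d_n)\}\geq n^{-\theta}/8.
\]
\end{theorem}

For $q=2$, $\beta=1$ and $\alpha=0$, the mean squared regret is $O(n^{-2/(p+2)})$ for every $p$. This gives $n^{-2/3}$ for $p=1$ and $n^{-1/2}$ for $p=2$, where Theorem 2.3 of \citet{ZK17} has $n^{-1/2}$ and $n^{-1/2+\epsilon}$. Their theorem assumes that the realized weights of each arm sum to one and are $O(1/k)$ in every neighborhood. Assumption (A1$'$) replaces this by a condition on the distribution. For regression with a fixed metric and bounded variance, the corresponding rate for $p\geq2$ is in \citet{BD15}.

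\subsection{Adaptive rules}
The adaptive rule of \citet{ZK17} uses a diagonal $\Sigma$ whose entries are thresholded test statistics, and it cross-validates the threshold and $k$. A small modification brings it under Theorem \ref{thm:main}. Choose $a_n\in(0,1]$ and raise each diagonal entry to at least $a_n^2$ times the largest, taking $I_p$ if all entries vanish. Then $e(\Sigma)\leq a_n^{1-p}$. The modified rule is universally strongly consistent whenever the smallest candidate $k$ tends to infinity and the largest is $o(na_n^{p-1})$. This remains true if $\Sigma$ is then adjusted for each patient, as in \citet{HT96}, provided the adjustment has bounded distortion.

The rate in Theorem \ref{thm:rate} can be reached without knowing $q$, $\alpha$ or $\beta$, and it improves when few covariates affect the contrasts. Split the sample in half. From the first half, compute \eqref{eq:rule} for each power of two $k\leq n/2$ and each nonempty subset of coordinates, using Euclidean distance in those coordinates. The weights $W_\ell$ still use all covariates. Let $\hat d_n$ be a candidate $d$ that maximizes the average of $W_{d(X_i),i}R_i$ over the second half.

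\begin{corollary}\label{cor:adapt}
Assume (A1$'$)--(A4$'$), and suppose that the contrasts depend only on an unknown set of $p_0\geq1$ coordinates. Then
\[
\bE\big[\{\Vcal(d^*)-\Vcal(\hat d_n)\}^q\big]=O(n^{-q\theta_0}),
\]
where $\theta_0$ is given by \eqref{eq:theta} with $p_0$ in place of $p$.
\end{corollary}

\section{Discussion}
We have determined how much freedom can be given to the tuning of a causal nearest neighbor rule. Condition (C1) averages out the noise, and (C2) keeps the neighborhoods small. Condition (C3) prevents many patients from each stretching their neighborhood toward the same small, unrepresentative group.

The necessity statements concern all selections from a scheme. A particular selection method may be consistent even though its scheme violates the conditions. Theorems \ref{thm:patient} and \ref{thm:rate} are restricted to bounded condition numbers, and we have not characterized patientwise consistency for degenerating metrics. The constants in our bounds grow exponentially with $p$, and we have not studied finite sample performance numerically.

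\appendix
\vspace{24pt}
\noindent\textbf{\LARGE APPENDIX}

\vspace{8pt}
\noindent Appendices \ref{app:main}--\ref{app:rate} contain the proofs, and Appendix \ref{app:back} states the standard inequalities that they use. Throughout, $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $Y$ is integrable, and $f(x)=\bE(Y\mid X=x)$. Constants $C$ may change from line to line. They never depend on $n$, $\mu$ or the reference matrix $G$ below. For a set not known to be measurable, $\mu$ denotes outer measure.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix a positive definite $G$ and $\Lambda\geq1$. Let $\Ecal_G(x)$ be the class of ellipsoids
\[
E=\{z:\|z-x\|_\Sigma\leq r\},\qquad r\geq0,\quad\delta(\Sigma,G)\leq\Lambda .
\]
A \emph{window} at $x$ is a function $\phi=(1-\tau)\bI_{E^\circ}+\tau\bI_E$, where $E\in\Ecal_G(x)$ has interior $E^\circ$ and $0\leq\tau\leq1$. Write $\mu(\phi)=\int\phi\,d\mu$ and, if this is positive, $\langle f\rangle_\phi=\mu(f\phi)/\mu(\phi)$.

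The set $E^\circ$ is empty or an increasing union of members of $\Ecal_G(x)$. Hence the linear inequalities below pass from ellipsoids to windows. Also, each $\bI_E$ is a pointwise limit of indicators with rational radius and with $\Sigma$ in a fixed countable dense set. Suprema of empirical processes over $\Ecal_G(x)$ can therefore be taken over a countable class.

We begin with the geometry. Part (i) of the next lemma is a form of the covering theorem of \citet{Morse47}, and part (ii) adapts the cone argument of \citet{Stone77}.

\begin{lemma}\label{lem:cover}
There is $\gamma$, depending only on $p$ and $\Lambda$, with the following properties.

(i) For every finite measure $\nu$ and $a>0$,
\[
\mu\{x:\nu(E)>a\mu(E)\text{ for some }E\in\Ecal_G(x)\}\leq\gamma\nu(\bR^p)/a .
\]

(ii) For $t>0$ there are sets $H_t(x)$, with $\{(x,y):y\in H_t(x)\}$ Borel, such that
\[
\mu\{x:y\in H_t(x)\}\leq\gamma t\quad\text{for every }y,
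\]
and $E\subset H_t(x)$ whenever $E\in\Ecal_G(x)$, $\mu(E^\circ)\leq t$ and $\mu(\{x\})\leq t$.
\end{lemma}

\begin{proof}
After a linear change of variables, $G=I_p$. Scale each $\Sigma$ so that $|z|\leq\|z\|_\Sigma\leq\Lambda|z|$. Partition $\bR^p\setminus\{0\}$ into $\gamma_0=\gamma_0(p,\Lambda)$ Borel cones, such that unit vectors of the same cone are less than $1/\Lambda$ apart. If $v$ and $v'$ lie in one cone and $|v'|\leq|v|$, then
\begin{equation}\label{eq:cone}
\|v-v'\|_\Sigma<\|v\|_\Sigma .
\end{equation}
Indeed, with $u=v/|v|$ and $u'=v'/|v'|$, we have $v-v'=(|v|-|v'|)u+|v'|(u-u')$ and $\|u-u'\|_\Sigma<1\leq\|u\|_\Sigma$.

For (i), let $F$ be a bounded part of the set in question. For each $x\in F$ choose $E_x$ with $\nu(E_x)>a\mu(E_x)$. By continuity of measures we may take its radius positive. Then $B(x,r_x)\subset E_x\subset B(x,\Lambda r_x)$ for some $r_x>0$, where $B$ denotes a closed Euclidean ball. If the $r_x$ are unbounded, one $E_x$ covers $F$ and the bound follows. Otherwise, successively select a point $x_i\in F$ outside the ellipsoids $E_j=E_{x_j}$, $j<i$, whose radius $r_i=r_{x_i}$ exceeds half the supremum over all such points. For $j<i$ we have $|x_i-x_j|>r_j>r_i/2$. Since $F$ is bounded, either the selection stops or $r_i\to0$. In both cases the $E_i$ cover $F$.

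Fix $y$ and a cone. Consider the indices $i$ for which $y\in E_i$ and $x_i-y$ lies in the cone, and let $j$ be the first. For any later $i$, the relation $x_i\notin E_j$ and \eqref{eq:cone} force $|x_i-y|>|x_j-y|$. Thus
\[
r_j<|x_i-x_j|\leq2|x_i-y|\leq2\Lambda r_i<4\Lambda r_j .
\]
These centers therefore lie in $B(y,2\Lambda r_j)$ and are more than $r_j/(2\Lambda)$ apart. By volume there are at most $(1+8\Lambda^2)^p$ of them. At most one selected center equals $y$. So $y$ belongs to at most $\gamma=1+\gamma_0(1+8\Lambda^2)^p$ of the $E_i$, and
\[
\mu(F)\leq\sum_i\mu(E_i)\leq a^{-1}\sum_i\nu(E_i)\leq\gamma\nu(\bR^p)/a .
\]

For (ii), let $\Gamma(y,y)=\{y\}$. For $x\neq y$, let $\Gamma(x,y)$ consist of the points $x'$ such that $x'-y$ lies in the cone of $x-y$ and $|x'-y|\leq|x-y|$. Define
\[
H_t(x)=\{y:\mu(\Gamma(x,y))\leq t\}.
\]
If $y\in E\setminus\{x\}$, then $\Gamma(x,y)\subset E^\circ$ by \eqref{eq:cone}, which gives the inclusion. Now fix $y$ and let $x-y$ range over one cone. The sets $\Gamma(x,y)$ are nested and contain $x$, and the union of those with mass at most $t$ has mass at most $t$. Summing over the cones and the point $x=y$ gives the bound $(\gamma_0+1)t$.
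\end{proof}

For $\kappa\geq1$, define
\[
Z_n(\phi;Y)=\sum_{i=1}^n\big[Y_i\phi(X_i)-\bE\{Y\phi(X)\}\big],\qquad
Q_G(x;Y)=\sup_{E\in\Ecal_G(x)}\frac{|Z_n(\bI_E;Y)|}{n\mu(E)+\kappa}.
\]
Then $|Z_n(\phi;Y)|\leq Q_G(x;Y)\{n\mu(\phi)+\kappa\}$ for every window at $x$, including windows chosen from the data.

\begin{lemma}\label{lem:dev}
(i) For $1<q\leq2$, $\ \bE\int Q_G(x;Y)^q\mu(dx)\leq C\kappa^{1-q}\,\bE|Y|^q$.

(ii) Replacing $(X_i,Y_i)$ by $(X_i',Y_i')$ changes $Q_G(\cdot\,;Y)$ by at most $C(|Y_i|+|Y_i'|)(1+\log n)/n$ in $L^1(\mu)$.
\end{lemma}

\begin{proof}
Let $U_t(x)=\sup_{E\in\Ecal_G(x)}|Z_n(\bI_E;Y\bI\{X\in H_t(x)\})|$. Lemma \ref{lem:vc}, Fubini's theorem and Lemma \ref{lem:cover}(ii) give
\begin{equation}\label{eq:U}
\int\bE\,U_t(x)^q\mu(dx)\leq Cn\int\bE\big[|Y|^q\bI\{X\in H_t(x)\}\big]\mu(dx)\leq Cnt\,\bE|Y|^q .
\end{equation}
Put $t_j=2^j\kappa/n$. Given $E$, let $j\geq0$ be the least index with $\mu(E)\leq t_j$. Then $E\subset H_{t_j}(x)$ and $n\mu(E)+\kappa\geq nt_j/2$. Hence
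\[
Q_G(x;Y)^q\leq\sum_{j\geq0}\{2U_{t_j}(x)/(nt_j)\}^q .
\]
Part (i) follows from \eqref{eq:U}, because $\sum_j(2^j\kappa)^{1-q}\leq C\kappa^{1-q}$.

For (ii), let $h(x,y)$ be the supremum of $1/\{n\mu(E)+\kappa\}$ over $E\in\Ecal_G(x)$ containing $y$. The change at $x$ is at most $|Y_i|h(x,X_i)+|Y_i'|h(x,X_i')$. We have $h\leq1$, and $h(x,y)>u$ implies $y\in H_{1/(nu)}(x)$. Therefore
\[
\int h(x,y)\mu(dx)\leq\int_0^1\min\{1,\gamma/(nu)\}\,du\leq(1+\gamma\log n)/n.\qedhere
\]
\end{proof}

We now connect $Q_G$ with the nearest neighbor window $\phi=\phi_{x,k,\Sigma}$. Since $Z_n(\phi;1)=k-n\mu(\phi)$, we have, when $\mu(\phi)>0$,
\begin{equation}\label{eq:identity}
\sum_iY_i\phi(X_i)-k\langle f\rangle_\phi=Z_n(\phi;Y)-\langle f\rangle_\phi Z_n(\phi;1).
\end{equation}
Suppose that $k\geq\kappa$, $\delta(\Sigma,G)\leq\Lambda$ and $Q_G(x;1)\leq1/2$. Then $|k-n\mu(\phi)|\leq\{n\mu(\phi)+k\}/2$. Together with \eqref{eq:identity}, this yields
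\begin{equation}\label{eq:basic}
\frac k3\leq n\mu(\phi)\leq3k,\qquad
\Big|\frac1k\sum_iY_i\phi(X_i)-\langle f\rangle_\phi\Big|\leq4Q_G(x;Y)+4Q_G(x;1)\,|\langle f\rangle_\phi| .
\end{equation}

The remaining ingredient is the bias. Let $b_{G,t}(x;f)$ be the supremum of $|\langle f\rangle_\phi-f(x)|$ over windows at $x$ with $0<\mu(\phi)\leq t$.

\begin{lemma}\label{lem:bias}
For $f\in L^1(\mu)$ and $\epsilon>0$,
\[
\lim_{\eta\downarrow0}\ \sup_G\ \mu\{x:b_{G,\eta/e(G)}(x;f)>\epsilon\}=0 .
\]
\end{lemma}

\begin{proof}
Scale $G$ so that $\lambda_{\min}(G)=1$, and scale $\Sigma$ so that $|z|\leq\|z\|_G\leq\|z\|_\Sigma\leq\Lambda\|z\|_G$. Put $t=\eta/e(G)$, and fix $a,h>0$. The eigenvalues of $G^{1/2}$ are at least one and have product $e(G)$. A grid along the eigenvectors therefore divides $B(0,a)$ into at most $C_{a,h}\,e(G)$ cells of $G$-diameter less than $h$. The cells of mass at most $t$ have total mass at most $C_{a,h}\eta$.

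Let $x$ belong to any other cell. An ellipsoid around $x$ with radius $r\geq\Lambda h$ contains that cell in its interior. So every window at $x$ with $\mu(\phi)\leq t$ vanishes outside $B(x,\Lambda h)$. Taking $h$ small and $a$ large proves the lemma for uniformly continuous functions.

For general $f$, take a continuous $\psi$ with compact support. Then
\[
b_{G,t}(x;f)\leq b_{G,t}(x;\psi)+\sup_\phi\langle|f-\psi|\rangle_\phi+|f(x)-\psi(x)| .
\]
Apply Lemma \ref{lem:cover}(i) with $d\nu=|f-\psi|\,d\mu$, and Markov's inequality. The set where one of the last two terms exceeds $\epsilon/3$ has mass at most $3(\gamma+1)\mu(|f-\psi|)/\epsilon$. This bound does not involve $G$ and can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof that (iii) implies (ii)]
Take $n$ so large that $\eta_n\leq1$ and (C3) applies. Scale each matrix of the scheme to have smallest eigenvalue one. Its entries are then at most $\det\Sigma=e(\Sigma)^2\leq n^2$ in absolute value. Rounding them to multiples of $1/p$ changes $\Sigma$ by at most $1/2$ in operator norm, and gives a positive definite $G$ with $\delta(\Sigma,G)\leq2$. The set $\Gcal_n$ of rounded matrices is nonrandom and has at most $(2pn^2+1)^{p^2}$ elements. Put $\Lambda=2\Lambda_0$ and $\kappa=\kappa_n$. Each cluster in (C3) is within distortion $\Lambda$ of one member of $\Gcal_n$.

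Call an array of random functions $u_{n,G}$ \emph{negligible} if, almost surely,
\[
\max_{G\in\Gcal_n}\mu\{x:|u_{n,G}(x)|>\epsilon\}\to0\quad\text{for every }\epsilon>0 .
\]
Negligibility is preserved by sums, by products, and by multiplication with a fixed finite measurable function.

We first show that $Q_G(\cdot\,;Y)$ is negligible. If $Y$ is bounded, Lemma \ref{lem:dev}(i) gives $\bE\int Q_G\,d\mu=O(\kappa_n^{-1/2})$ uniformly in $G$. By Lemmas \ref{lem:dev}(ii) and \ref{lem:mcd}, the integral exceeds its mean by $\epsilon$ with probability at most $\exp\{-c\epsilon^2n/(1+\log n)^2\}$, with $c>0$ independent of $n$ and $G$. A union bound over $\Gcal_n$ and the Borel--Cantelli lemma settle this case.

For general $Y$, let $Y'=Y\bI(|Y|>K)$ and define the finite measure
\[
\nu_n(F)=\frac1n\sum_i|Y_i'|\bI(X_i\in F)+\bE\{|Y'|\bI(X\in F)\}.
\]
If $Q_G(x;Y')>\epsilon$, then $\nu_n(E)>\epsilon\mu(E)$ for some $E\in\Ecal_G(x)$. By Lemma \ref{lem:cover}(i) and the strong law of large numbers,
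\[
\limsup_n\max_{G\in\Gcal_n}\mu\{x:Q_G(x;Y')>\epsilon\}\leq2\gamma\,\bE|Y'|/\epsilon\quad\text{almost surely}.
\]
Now use $Q_G(x;Y)\leq Q_G(x;Y-Y')+Q_G(x;Y')$ and let $K\to\infty$ along the integers.

Next consider all pairs $(k,\Sigma)$ with
\begin{equation}\label{eq:pairs}
k\geq\kappa_n,\qquad k\,e(\Sigma)\leq n\eta_n,\qquad\delta(\Sigma,G)\leq\Lambda .
\end{equation}
After scaling, $\Sigma\preceq G\preceq\Lambda^2\Sigma$, which shows that $e(G)\leq\Lambda^pe(\Sigma)$. Hence $3k/n\leq t$, where $t=3\Lambda^p\eta_n/e(G)$. Write $b=b_{G,t}(x;f)$. Where $Q_G(x;1)\leq1/2$, \eqref{eq:basic} gives for all these pairs
\[
\Big|\frac1k\sum_iY_i\phi_{x,k,\Sigma}(X_i)-f(x)\Big|\leq b+4Q_G(x;Y)+4Q_G(x;1)\{|f(x)|+b\}.
\]
By Lemma \ref{lem:bias}, the supremum of the left side over \eqref{eq:pairs} is negligible. Apply this to $Y=W_\ell$ and $Y=W_\ell R$, and use \eqref{eq:ipw}. It follows that the supremum of $\max_\ell|\hat m_\ell(x)-m_\ell(x)|$ over \eqref{eq:pairs} is negligible.

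Let $v_n$ be the maximum over $G\in\Gcal_n$ of the mass of the set where this last supremum exceeds $\epsilon$. Any $d\in\Tcal_n$ uses one menu, and hence at most $N$ reference matrices. So $g_{d(x)}(x)\leq2\epsilon$ outside a set of mass at most $Nv_n$, and
\[
\sup_{d\in\Tcal_n}\{\Vcal(d^*)-\Vcal(d)\}\leq2\epsilon+\sup_{\mu(F)\leq Nv_n}\int_F\max_\ell g_\ell\,d\mu .
\]
The last term tends to zero almost surely, because $v_n\to0$ and $\max_\ell g_\ell$ is integrable.
\end{proof}

\noindent REMARK: This argument also works when $\pi_\ell$ in the weights is replaced by any fixed working probability $\tilde\pi_\ell$ bounded away from zero. The denominator and numerator, divided by $k$, then approach $\pi_\ell/\tilde\pi_\ell>0$ and $m_\ell\pi_\ell/\tilde\pi_\ell$. Consistency therefore does not require knowledge of the assignment probabilities.

\medskip
Clearly (ii) implies (i). The converse direction needs one more geometric fact.

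\begin{lemma}\label{lem:star}
For every $N\geq2$ there is $D$ with the following property. If $\Sigma_1,\ldots,\Sigma_N$ have pairwise distortions above $D$, there are disjoint closed balls $B_0,\ldots,B_N$ and a bounded set $O$ containing them, such that each $x\in B_i$, $i\geq1$, is the center of a $\Sigma_i$-ellipsoid in $O$ that contains $B_0$ and misses every $B_j$ with $j\notin\{0,i\}$.
\end{lemma}

\begin{proof}
Scale the matrices to have determinant one. For $i\neq j$, apply a volume-preserving linear map that turns $\Sigma_i$ into $I_p$. The eigenvalues $\sigma_1\geq\cdots\geq\sigma_p$ of $\Sigma_j^{1/2}$ then have product one, so $\sigma_1^p\geq\sigma_1/\sigma_p>D$. Thus $\{\|z\|_{\Sigma_j}\leq4\}$ lies in a slab of width $8D^{-1/p}$. For large $D$, it covers less than a fraction $1/N$ of the volume of $\{\|z\|_{\Sigma_i}\leq1\}$.

Consequently there are points $z_i$ with $\|z_i\|_{\Sigma_i}\leq1$ and $\|z_i\|_{\Sigma_j}>4$ for all $j\neq i$. With $z_0=0$, we have $\|z_0-z_i\|_{\Sigma_i}\leq1$ and $\|z_j-z_i\|_{\Sigma_i}>3$ for $j\notin\{0,i\}$. Take small balls around $z_0,\ldots,z_N$ and ellipsoids of radius $2$.
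\end{proof}

\begin{proof}[Proof that (i) implies (iii)]
In all three examples, $\pi_\ell\equiv1/L$, $R^*(1)=\xi\in\{-1,1\}$, and $R^*(\ell)=0$ for $\ell\geq2$. The rule chooses arm 1 when $\hat m_1>0$ and arm 2 when $\hat m_1<0$. The regret is bounded, so it suffices to keep its expectation away from zero along a subsequence. At other sample sizes we use any fixed item of a menu.

\emph{Necessity of (C1).} Suppose that a fixed $k$ is available for infinitely many $n$, and use it with any matrix from its menu. Let $X$ be uniform on $B(0,1)$, and let $\xi$ be independent of $X$ with $P(\xi=1)=1/3$. With probability $(3L)^{-k}$, all neighbors of $x$ have $A_i=1$ and $\xi_i=1$. The expected regret is therefore at least $(3L)^{-k}/3$.

From now on assume (C1). If $k$ and $\Sigma$ do not depend on the data, Chebyshev's inequality given the covariates shows that
\begin{equation}\label{eq:treated}
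\sum_i\phi_{x,k,\Sigma}(X_i)\bI(A_i=1)\geq\frac k{2L}\quad\text{with probability at least }1-\frac{4L}k .
\end{equation}
On this event, if at most $k/(6L)$ observations in the window have a given sign of $\xi$, then $\hat m_1(x)$ has the opposite sign.

\emph{Necessity of (C2).} Suppose that for infinitely many $n$ some item has $k\,e(\Sigma)\geq cn$, where $c>0$. Use this item. Let $X$ be uniform on $B(0,1)$. Let $\xi=1$ if $X\in F=B(0,a)$ and $\xi=-1$ otherwise, where $a\leq1/2$ is chosen below.

Fix $x\in F$, and let $E$ be a $\Sigma$-ellipsoid around $x$ with $\mu(E)=\min(1,2k/n)$. It contains the $k$ nearest neighbors with probability at least $1-2/k$. If $\sigma$ is its longest semi-axis, its volume is $\sigma^p/e(\Sigma)$ times that of $B(0,1)$. Hence $\sigma^p\geq k\,e(\Sigma)/n\geq c$. Put $\sigma_0=\min(c^{1/p},1/2)$, and let $u$ be a unit vector along that axis. The sets
\[
\tfrac12(E\cap F)+\tfrac12(x+3aju),\qquad j=0,\ldots,\lfloor\sigma_0/(3a)\rfloor,
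\]
are disjoint, and by convexity they lie in $E\cap B(0,1)$. So $\mu(E\cap F)\leq(3\cdot2^pa/\sigma_0)\mu(E)$. Choose $a$ to make this factor at most $1/(24L)$. By Markov's inequality, $E\cap F$ contains at most $k/(6L)$ observations with probability at least $1/2$. By \eqref{eq:treated}, the rule errs at $x$ with probability at least $1/2-o(1)$, uniformly on $F$. The expected regret is at least $\mu(F)/2-o(1)$.

\emph{Necessity of (C3).} Assume (C1) and (C2), and suppose that (C3) fails. For any $N$ and $D$, infinitely many $\mathfrak M_n$ have a menu containing $N$ matrices with pairwise distortions above $D$. Otherwise, maximal families of such matrices would give (C3) with $\Lambda_0=D^2$.

We construct finite families of disjoint closed balls with positive masses, starting from $B(0,1)$ with mass one. At stage $s\geq1$, put $N_s=2^{s+6}L$. Choose a large $n_s>n_{s-1}$ and a menu in $\mathfrak M_{n_s}$ with $N_s$ matrices to which Lemma \ref{lem:star} applies. Take any $k_s$ from this menu. Inside each ball of stage $s-1$, of mass $v$ say, place $J$ scaled translates of the configuration in Lemma \ref{lem:star}. Make the copies of $O$ disjoint and of diameter at most $2^{-s}$. In each copy, give mass $32Lw$ to $B_0$ and mass $w$ to each other ball, where $w=v/\{J(32L+N_s)\}$. Choose the integer $J$ so that
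\[
\frac{k_s}{16Ln_s}\leq w\leq\frac{k_s}{8Ln_s}.
\]
This asks for an integer in an interval $[y,2y]$ with $y$ proportional to $n_s/k_s$. By (C2), it is possible for all balls of stage $s-1$ once $n_s$ is large.

The nested families define a compactly supported probability measure $\mu$ that gives each ball its mass. Let $F$ be the union of all copies of $B_0$ from all stages. Then
\[
\mu(F)\leq\sum_{s\geq1}\frac{32L}{32L+N_s}\leq\frac12 .
\]
Let $\xi=1$ on $F$ and $\xi=-1$ elsewhere. At sample size $n_s$, use $k_s$, and use $\Sigma_i$ when $x$ lies in a stage $s$ copy of $B_i$, $i\geq1$. Use $\Sigma_1$ at all other points.

Almost every $x\notin F$ lies in such a copy of some $B_i$, $i\geq1$. Its ellipsoid from Lemma \ref{lem:star} contains the associated $B_0$ and meets the support of $\mu$ only in $B_0\cup B_i$. The expected numbers of observations in these two balls are at least $2k_s$ and at most $k_s/(8L)$. With probability $1-O(1/k_s)$, uniformly in $x$, the actual numbers are at least $k_s$ and at most $k_s/(6L)$. The window then vanishes outside the ellipsoid, and at most $k_s/(6L)$ of its observations have $\xi=-1$. By \eqref{eq:treated}, the rule chooses arm 1 with probability $1-O(1/k_s)$, although $m_1(x)=-1$. The expected regret is at least $1/2-o(1)$.
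\end{proof}

\section{Proof of Theorem \ref{thm:patient}}\label{app:patient}
Take $G=I_p$, and let $\Lambda$ bound the distortions. By Fubini's theorem, patientwise consistency means that, for almost every fixed $x$, the rule almost surely errs at $x$ only finitely often.

\begin{proof}[Proof of sufficiency]
By \eqref{eq:ipw}, it is enough to prove the following for each integrable $Y$. For almost every $x$, almost surely,
\begin{equation}\label{eq:pointwise}
\sup_{k\in\Kcal_n,\ \delta(\Sigma,I_p)\leq\Lambda}\Big|\frac1k\sum_iY_i\phi_{x,k,\Sigma}(X_i)-f(x)\Big|\to0 .
\end{equation}
If $x$ is an atom, then eventually more than $\max\Kcal_n$ observations equal $x$. The estimate is then their average, and the strong law applies. We may therefore suppose that $\mu(\{x\})=0$.

For $(s,j)\in\Ical$, put $t=2^{j-s+2}$. As $s\to\infty$ in $\Ical$, the two hypotheses give $j\to\infty$ and $t\to0$. Since $b_{I_p,t}$ is monotone in $t$, Lemma \ref{lem:bias} shows that
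\begin{equation}\label{eq:ae}
\lim_{t\downarrow0}b_{I_p,t}(x;\psi)=0\quad\text{for almost every }x,\text{ for each }\psi\in L^1(\mu).
\end{equation}
Taking the supremum over windows at $x$, define
\[
T_{s,j}(x;Y)=2^{-j}\max_{n<2^{s+1}}\ \sup_{\mu(\phi)\leq t}|Z_n(\phi;Y)| .
\]
All these windows vanish outside $H_t(x)$. We claim that $T_{s,j}(x;Y)\to0$ almost surely along $\Ical$, for almost every $x$.

Split $Y$ into $Y^{(j)}=Y\bI(|Y|\leq2^j)$ and the remainder. The supremum $U_t(x)$ in \eqref{eq:U}, formed with $Y^{(j)}$, is a submartingale in $n$. By Doob's inequality and \eqref{eq:U} with $q=2$, the variable $T_{s,j}(x;Y^{(j)})$ has a measurable majorant whose second moment, integrated over $x$, is at most $C2^{-j}\bE\{Y^2\bI(|Y|\leq2^j)\}$. Moreover,
\[
\sum_jc_j2^{-j}\,\bE\{Y^2\bI(|Y|\leq2^j)\}\leq2\,\bE|Y|\sup_jc_j<\infty .
\]
So $T_{s,j}(x;Y^{(j)})\to0$ almost surely for almost every $x$.

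Next consider the event that some $i<2^{s+1}$ has $X_i\in H_t(x)$ and $|Y_i|>2^j$. By Lemma \ref{lem:cover}(ii), its probability integrated over $x$ is at most $8\gamma2^jP(|Y|>2^j)$. This is also summable over $\Ical$. By the Borel--Cantelli lemma, the remainder eventually contributes only through its centering term. Let $\psi_K(x)=\bE\{|Y|\bI(|Y|>K)\mid X=x\}$. When $2^j\geq K$, that contribution is at most
\[
2^{s+1-j}\sup_{\mu(\phi)\leq t}\mu(\psi_K\phi)\leq8\{\psi_K(x)+b_{I_p,t}(x;\psi_K)\}.
\]
Use \eqref{eq:ae}, and then let $K\to\infty$ along the integers. Since $\psi_K\to0$ almost everywhere, the claim follows.

Now let $\phi=\phi_{x,k,\Sigma}$ with $n\in[2^s,2^{s+1})$ and $k\in\Kcal_n\cap[2^j,2^{j+1})$, and suppose that $T_{s,j}(x;1)<1$. If $\mu(\phi)>t$, then reducing the radius or the boundary weight gives a window $\phi'\leq\phi$ with $\mu(\phi')=t$. This would imply $k\geq\sum_i\phi'(X_i)>nt-2^j>2^{j+1}$, which is false. So $\mu(\phi)\leq t$. Then $|k-n\mu(\phi)|<2^j\leq k$, so $\mu(\phi)>0$. By \eqref{eq:identity},
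\[
\Big|\frac1k\sum_iY_i\phi(X_i)-\langle f\rangle_\phi\Big|\leq T_{s,j}(x;Y)+|\langle f\rangle_\phi|\,T_{s,j}(x;1).
\]
The claim and \eqref{eq:ae} now give \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of necessity]
Patientwise consistency implies strong consistency, by dominated convergence. Theorem \ref{thm:main} therefore gives $\max\Kcal_n/n\to0$ and $\min\Kcal_n\to\infty$. Hence each set
\[
J_j=\{n:\Kcal_n\cap[2^j,2^{j+1})\neq\emptyset\}
\]
is finite, and its elements are at least $2^j$. Suppose that $c_j$ is unbounded. We can then choose $j_1<j_2<\cdots$ with $c_{j_r}\geq2^{r+3}$ and with disjoint sets $J_{j_r}$. For $n\in J_{j_r}$, use a fixed item $(k_n,\Sigma_n)$ with $2^{j_r}\leq k_n<2^{j_r+1}$. For other $n$, use any fixed item.

Let $X$ be uniform on $B(0,1)$, let $\pi_\ell\equiv1/L$, and let $R^*(\ell)=0$ for $\ell\geq2$. Let $R^*(1)=\xi-1$, where $\xi$ is independent of $X$ and
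\[
P(\xi=2^{j_r+2})=\frac1{c_{j_r}2^{j_r}}\quad(r\geq1),\qquad\xi=0\text{ otherwise}.
\]
Then $\bE\xi\leq1/2$, so arm 1 is suboptimal everywhere. Nevertheless it is chosen at $x$, for $n\in J_{j_r}$, as soon as one neighbor has $A_i=1$ and $\xi_i=2^{j_r+2}$.

Fix $x$ and write $j=j_r$. The set $J_j$ meets $c_j$ dyadic blocks. It therefore contains at least $c_j/2$ sample sizes, each at least twice the preceding one. Let $K\geq c_j2^j/2$ be the sum of their values $k_n$. For each of these $n$, count the neighbors of $x$ whose indices lie in $(n/2,n]$, and let $T$ be the total count. No index is counted twice. We have $T\leq K$, and $\bE T\geq K/2$ by exchangeability, so $P(T\geq K/4)\geq1/3$. The pairs $(A_i,\xi_i)$ are independent of the covariates. Thus the rule errs at $x$ for some $n\in J_j$ with probability at least
\[
\frac13\left\{1-\Big(1-\frac1{Lc_j2^j}\Big)^{K/4}\right\}\geq\frac13\left\{1-\exp\Big(-\frac1{8L}\Big)\right\}.
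\]
This holds for all $r$. By the reverse Fatou lemma, the rule errs at $x$ infinitely often with at least this probability, for every $x$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
Write $\epsilon=\epsilon_n$. From \eqref{eq:theta},
\begin{equation}\label{eq:balance}
n^{-\theta}=\epsilon^{1+\alpha}=(k_n^*\epsilon)^{1-q}=\frac{k_n^*}n\,\epsilon^{1-p/\beta},\qquad\theta<1-\frac1q .
\end{equation}

\begin{proof}[Proof of (i)]
Take $G=I_p$, $\kappa=\max(1,k_n^*/\Lambda)$ and $t=3\Lambda k_n^*/n$. Define
\begin{align*}
\bar Q(x)&=Q_G(x;1)+\sum_\ell\{Q_G(x;W_\ell)+Q_G(x;W_\ell R)\},\\
r(x)&=\max\big\{r\in[0,\sqrt p]:\mu\{z:|z-x|<r\}\leq t\big\}.
\end{align*}
By (A1$'$), $\bE W_\ell^q+\bE|W_\ell R|^q\leq M$.

Suppose that $\bar Q(x)\leq1/8$, and let $\phi$ be the window used at $x\in[0,1]^p$. By \eqref{eq:basic}, $\mu(\phi)\leq t$. After division by $k$, the denominator of $\hat m_\ell(x)$ is within $4\bar Q(x)$ of one, and the numerator is within $4M\bar Q(x)$ of $\langle m_\ell\rangle_\phi$. Thus
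\[
|\hat m_\ell(x)-\langle m_\ell\rangle_\phi|\leq16M\bar Q(x).
\]
Scale $\Sigma$ so that $|z|\leq\|z\|_\Sigma\leq\Lambda|z|$, and let $\rho$ be the radius of the window. Then $\phi=1$ on the open Euclidean ball of radius $\rho/\Lambda$, and $\phi=0$ outside $B(x,\rho)$. Every point of the cube with positive weight is therefore within $\min(\rho,\sqrt p)\leq\Lambda r(x)$ of $x$. Apply (A3$'$) to the contrast between an optimal arm and the selected arm. This gives
\begin{equation}\label{eq:loss}
g_{d_n(x)}(x)\leq C_1\{\bar Q(x)+r(x)^\beta\},\qquad C_1=M(32+\Lambda).
\end{equation}
Since $g_\ell\leq2M$, the bound also holds when $\bar Q(x)>1/8$.

By (A4$'$), the points with $g_{d_n(x)}(x)\leq4C_1\epsilon$ contribute at most $C\epsilon^{1+\alpha}$ to the regret. At the other points $g_{d_n(x)}(x)\leq2\{g_{d_n(x)}(x)-2C_1\epsilon\}$. Hence \eqref{eq:loss} yields
\begin{equation}\label{eq:split}
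\Vcal(d^*)-\Vcal(d_n)\leq C\epsilon^{1+\alpha}+2C_1\int(r^\beta-\epsilon)_+\,d\mu+2C_1\Psi,\qquad\Psi=\int(\bar Q-\epsilon)_+\,d\mu .
\end{equation}

If $r(x)>0$, the ball $B(x,r(x))$ lies in $H_t(x)$ and in $[-\sqrt p,1+\sqrt p]^p$. Integrating its volume over $x$ and using Lemma \ref{lem:cover}(ii), we obtain
\[
\int r^p\,d\mu\leq C\int_{[-\sqrt p,\,1+\sqrt p]^p}\mu\{x:y\in H_t(x)\}\,dy\leq Ct .
\]
Since $p/\beta\geq1$, we have $(r^\beta-\epsilon)_+\leq\epsilon^{1-p/\beta}r^p$. By \eqref{eq:balance}, the middle term of \eqref{eq:split} is at most $Cn^{-\theta}$.

Similarly $(\bar Q-\epsilon)_+\leq\epsilon^{1-q}\bar Q^q$, so Lemma \ref{lem:dev}(i) gives $\bE\Psi\leq C(\kappa\epsilon)^{1-q}\leq Cn^{-\theta}$. Let $\Psi^{(i)}$ be the value of $\Psi$ after the $i$th observation is replaced by an independent copy. The martingale differences of $\Psi$ are $\bE(\Psi-\Psi^{(i)}\mid D_i)$. Lemma \ref{lem:vbe}, Jensen's inequality and Lemma \ref{lem:dev}(ii) give
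\[
\bE|\Psi-\bE\Psi|^q\leq2\sum_i\bE|\Psi-\Psi^{(i)}|^q\leq Cn^{1-q}(1+\log n)^q\leq Cn^{-q\theta},
\]
where the last step uses the strict inequality in \eqref{eq:balance}. Substitution in \eqref{eq:split} proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $x_1,\ldots,x_J$ be the nonzero points of the grid $\epsilon^{1/\beta}\mathbb Z^p$ in $[0,1]^p$. Then $J\geq\epsilon^{-p/\beta}/2$. Give each of them mass $\epsilon^\alpha/J$, and put the remaining mass at the origin. Let $\pi_\ell\equiv1/L$ and $b=\epsilon^{-(1+\alpha)/(q-1)}$. For $\omega\in\{-1,1\}^J$, given $X=x_j$, let $R^*(1)=\omega_jb$ with probability $\epsilon/b$ and $R^*(1)=0$ otherwise. All outcomes at the origin, and all outcomes of the other arms, are zero.

We have $\bE|R^*(1)|^q=\epsilon^{1+\alpha}b^{q-1}=1$, so (A1$'$) holds. On the grid, $m_1(x_j)=\omega_j\epsilon$ and $m_1(0)=0$ define a $\beta$-H\"older function with constant $2$. It extends to the cube with the same constant and the same bound. Every positive gap on the grid equals $\epsilon$, and these gaps occur on a set of mass at most $\epsilon^\alpha$. All these distributions thus belong to $\mathcal P$.

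An observation has $X_i=x_j$ and $R_i\neq0$ with probability
\[
\frac{\epsilon^{1+\alpha}}{JLb}\leq\frac{\epsilon^{1+\alpha+p/\beta}}b=\frac1n .
\]
With probability at least $(1-1/n)^n\geq1/4$ there is no such observation. Draw $\omega$ uniformly. On this event, $\omega_j$ is still uniform given the data, so any decision at $x_j$ has expected loss $\epsilon/2$. Summing over $j$, the expected regret averaged over $\omega$ is at least $\epsilon^{1+\alpha}/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Let $X_S$ be the $p_0$ relevant coordinates. Then $\bE(W_\ell\mid X_S)=1$. The functions $\bE(W_\ell R\mid X_S)=\bE\{m_\ell(X)\mid X_S\}$ are bounded by $M$ and have the same contrasts and gaps as the $m_\ell$. The proof of (i) uses only these properties and the moments of $W_\ell$ and $W_\ell R$, so it applies with $X_S$ in place of $X$. One candidate uses $X_S$ and a $k$ within a factor of two of the required value. The $q$th moment of its regret is $O(n^{-q\theta_0})$.

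The regret of $\hat d_n$ exceeds the regret of that candidate by at most twice the largest error of the validation averages. Given the first half, each average is unbiased for the value of its regime. By Lemma \ref{lem:vbe}, its error has $q$th moment at most $Cn^{1-q}$. There are $O(\log n)$ candidates, and $n^{1-q}\log n=o(n^{-q\theta_0})$.
\end{proof}

\section{Background on probability inequalities}\label{app:back}
Ellipsoids are sublevel sets of quadratic polynomials, so they form a Vapnik--Chervonenkis class whose index depends only on $p$. The first lemma is the uniform entropy maximal inequality for the functions $y\bI_E(x)$, with envelope $|y|$.

\begin{lemma}[Theorems 2.6.4 and 2.14.1 in \citet{VW96}]\label{lem:vc}
For any countable class of ellipsoids in $\bR^p$ and $1\leq q\leq2$,
\[
\bE\sup_E|Z_n(\bI_E;Y)|^q\leq C_p\,\bE\Big(\sum_{i=1}^nY_i^2\Big)^{q/2}\leq C_p\,n\,\bE|Y|^q .
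\]
\end{lemma}

\begin{lemma}[\citet{McD89}]\label{lem:mcd}
Let $\Psi$ be a function of $n$ independent variables that changes by at most $c$ when one of them is changed. Then $P(\Psi-\bE\Psi>\epsilon)\leq\exp\{-2\epsilon^2/(nc^2)\}$ for $\epsilon>0$.
\end{lemma}

\begin{lemma}[\citet{BE65}]\label{lem:vbe}
If $\xi_1,\ldots,\xi_n$ are martingale differences and $1\leq q\leq2$, then $\bE|\sum_i\xi_i|^q\leq2\sum_i\bE|\xi_i|^q$.
\end{lemma}

\end{document}
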